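\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\begin{center}
{\large\bf Elementary proofs of almost sure central limit theorems for random ratios and for the LSE of an ergodic fractional Ornstein-Uhlenbeck process with $1/2<H<3/4$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:}
C\'enac and Es-Sebaiy showed that the almost sure central limit theorem (ASCLT) is preserved under division by positive random variables tending almost surely to $1$. They deduced an ASCLT for the least squares estimator (LSE), defined by a Skorohod integral, of the drift $\theta>0$ of a fractional Ornstein-Uhlenbeck process with $H\in(1/2,3/4)$. We give short self-contained proofs of both theorems, correcting a misprinted normalizing constant in the second. The numerator of the estimation error is a centered positive quadratic form, and an elementary bound on its Laplace transform replaces the Malliavin calculus estimates and the general ASCLT criteria. For the same $\theta$ and $H$, and observations with step $n^{-\alpha}$, $\frac1{2H+1}<\alpha<1$, we show that the discrete LSE tends to $0$ when formed with ordinary products, and that its Skorohod version satisfies the ASCLT.

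\medskip
\noindent{\bf Key words}: Almost sure central limit theorem; Laplace transform; Gaussian quadratic form; least squares estimator; fractional Ornstein-Uhlenbeck process.}

\section{Introduction}

Let $\phi$ be the standard normal distribution function. A sequence $\{G_n\}$ of real random variables \emph{satisfies the ASCLT} if, almost surely, for all $z\in\R$,
\[
\frac1{\log n}\sum_{k=1}^n\frac1k\,\one_{\{G_k\leq z\}}\xrightarrow[n\to\infty]{}\phi(z).
\]
Equivalently, the measures $\frac1{\log n}\sum_{k\leq n}\frac1k\delta_{G_k}$ converge weakly to $\mathcal N(0,1)$ with probability one. For normalized sums of independent variables this property goes back to Brosamler \cite{Br}, Schatte \cite{Sc}, and Lacey and Philipp \cite{LP}.

For functionals of Gaussian processes, the usual tool is a criterion of Ibragimov and Lifshits \cite{IL} on characteristic functions. Bercu, Nourdin and Taqqu \cite{BNT} combined it with Malliavin calculus to obtain conditions on the contractions of the kernels of multiple integrals. More recently, Maini, Rossi and Zheng \cite{MRZ} treated general integral functionals of stationary Gaussian fields by chaos expansions and the Malliavin-Stein method.

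C\'enac and Es-Sebaiy \cite[Theorem 2]{CE} proved that $\{G_n/R_n\}$ satisfies the ASCLT whenever $\{G_n\}$ does and $0<R_n\to1$ almost surely. Theorem \ref{ratio} below recovers this, together with its additive analogue \cite[Theorem 3]{CE}, by one comparison of indicators. The harder part of \cite{CE} is the application to the process
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=-\theta X_t\,dt+dB_t,
\end{equation}
where $\theta>0$ and $B$ is a fractional Brownian motion of index $H\in(1/2,3/4)$. These assumptions on $\theta$ and $H$ hold throughout this note.

\medskip
\emph{In the continuous case}, the LSE of Hu and Nualart \cite{HN} is
\begin{equation}\label{LSE}
\widehat\theta_t=\theta-\frac{M_t}{\int_0^tX_s^2\,ds},\qquad M_t=\int_0^tX_s\,dB_s\quad\text{(Skorohod integral)}.
\end{equation}
Its ASCLT is \cite[Theorem 8]{CE}. The proof there uses the criterion of \cite{BNT}, and hence that of \cite{IL}. From \cite{HN} it takes the limiting variance, the central limit theorem, a variance bound for the squared norm of the Malliavin derivative, and an ergodic theorem. It then estimates a singular fourfold integral over four regions.

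Our proof (Theorem \ref{continuous}) needs none of these. Up to its mean, $M_t$ is the integral of $X^2$ against a \emph{positive} measure. Every centered variable $Q$ of this kind satisfies
\[
\E e^{-Q}\leq e^{\E Q^2/2},
\]
and a sum of two such variables is of the same kind. Joint Laplace transforms are therefore bounded by the Gaussian ones, with no error term. This allows a second moment computation like the one made in \cite[Corollary 3.7]{BNT}, with characteristic functions, for exactly Gaussian sequences. The estimates that remain reduce to integrating $(1+|x|)^{2H-2}$ and its square.

\medskip
\emph{In the discrete case}, with step $n^{-\alpha}$ and $\frac1{2H+1}<\alpha<1$, the statement of \cite[Theorem 11]{CE} needs a correction. The estimator is defined there with ordinary products, but the proof treats these as Skorohod integrals. Theorem \ref{discrete} shows that the estimator as defined tends to $0$, and proves the ASCLT for its Skorohod version.

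\medskip
Section 2 fixes the notation. Section 3 contains the ASCLT for ratios and an ASCLT for positive quadratic functionals. Section 4 applies them to the estimators.

\section{Preliminaries}

We need only the basic properties of single and double integrals with respect to $B$; see \cite{Nu}. Put $\rho(x)=H(2H-1)|x|^{2H-2}$. The Wiener integrals $B(g)=\int g\,dB$, $g\in L^2([0,t])$, form a centered Gaussian family with
\begin{equation}\label{wiener}
\E\big(B(g)B(h)\big)=\iint g(a)h(b)\rho(a-b)\,da\,db .
\end{equation}
The double integral $I_2$ is a continuous linear map from the symmetric functions in $L^2([0,t]^2)$ to $L^2(\Omega)$, and
\begin{equation}\label{I2}
I_2(g\otimes g)=B(g)^2-\E B(g)^2 .
\end{equation}
For bounded measurable $h$, the Skorohod integral $\int_0^tB(h(\cdot,s))\,dB_s$ equals $I_2$ of the symmetrization of $h$.

Next, let $\{X_s,s\geq0\}$ be any centered Gaussian process with continuous paths, and let $c(s,s')=\E(X_sX_{s'})$. For a finite positive measure $\mu$ with compact support in $[0,\infty)$, set
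\[
Q(\mu)=\int\big(X_s^2-\E X_s^2\big)\,\mu(ds),\qquad
m(\mu)=\sup_{s\in\operatorname{supp}\mu}\int|c(s,s')|\,\mu(ds').
\]
Since $\operatorname{Cov}(X_s^2,X_{s'}^2)=2c(s,s')^2$, we have
\begin{equation}\label{cov}
\E\big(Q(\mu)Q(\nu)\big)=2\iint c(s,s')^2\,\mu(ds)\,\nu(ds')\geq0 .
\end{equation}
The letter $C$ denotes positive constants that may depend on the fixed parameters, but not on times or indices.

\section{Almost sure central limit theorems}

\begin{theorem}\label{ratio}
Suppose that $\{G_n\}$ satisfies the ASCLT, that $R_n>0$, and that $R_n\to1$ and $S_n\to0$ almost surely. Then $\{(G_n+S_n)/R_n\}$ satisfies the ASCLT.
\end{theorem}

\begin{theorem}\label{quadratic}
Let $X$ be a centered Gaussian process with continuous paths, and let $G_k=Q(\nu_k)$, where the $\nu_k$ are finite positive measures with compact support. Suppose that, for some $\gamma>0$ and all $1\leq k\leq l$,
\[
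\E G_k^2=1,\qquad m(\nu_k)\leq Ck^{-\gamma},\qquad \E(G_kG_l)\leq C(k/l)^{\gamma}.
\]
Then $\{G_n\}$ satisfies the ASCLT.
\end{theorem}

Theorem \ref{quadratic} rests on two classical facts, whose proofs we include. The upper bound in the first is the one behind the lower tail estimate for weighted chi-square variables, as in \cite[Lemma 1]{LM}. The second is the subsequence argument familiar from strong laws and from \cite{LP}.

\begin{lemma}\label{laplace}
If $\mu$ is a finite positive measure with compact support and $v=\E Q(\mu)^2$, then
\[
\frac v2-\frac23\,m(\mu)\,v\leq\log\E e^{-Q(\mu)}\leq\frac v2 .
\]
\end{lemma}

\begin{lemma}\label{monotone}
Let $0\leq A_1\leq A_2\leq\cdots$ be random variables, and let $0<a_n\uparrow\infty$ be numbers with bounded increments. If $\E(A_n-a_n)^2\leq Ca_n$, then $A_n/a_n\to1$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{laplace}]
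The operator with kernel $c$ on $L^2(\mu)$ is compact, symmetric and nonnegative. Take an orthonormal basis of eigenfunctions $e_j$, with eigenvalues $\kappa_j\geq0$. If $\kappa_j>0$, then $e_j$ is continuous, and the eigenvalue equation at a point where $|e_j|$ is largest on $\operatorname{supp}\mu$ gives $\kappa_j\leq m(\mu)$.

The coordinates $\int Xe_j\,d\mu$ are independent with laws $\mathcal N(0,\kappa_j)$, and their squares add up to $\int X^2d\mu$. Hence $\sum\kappa_j<\infty$, $v=2\sum\kappa_j^2$, and
\[
\log\E e^{-Q(\mu)}=\sum_j\Big(\kappa_j-\frac12\log(1+2\kappa_j)\Big).
\]
Now use $x^2-\frac43x^3\leq x-\frac12\log(1+2x)\leq x^2$, valid for $x\geq0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{monotone}]
Let $n_j$ be the first $n$ with $a_n\geq j^2$, so that $a_{n_j}\sim j^2$. Then $\sum_j\E(A_{n_j}/a_{n_j}-1)^2<\infty$, and so $A_{n_j}/a_{n_j}\to1$ almost surely. For $n_j\leq n\leq n_{j+1}$, the ratio $A_n/a_n$ lies between $A_{n_j}/a_{n_{j+1}}$ and $A_{n_{j+1}}/a_{n_j}$, which both tend to $1$.
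\end{proof}

\begin{proof}[Proof of Theorem \ref{ratio}]
Fix an outcome for which the three assumed convergences hold, and let $z\in\R$ and $\varepsilon>0$. Since $zR_k-S_k\to z$, for all large $k$ we have
\[
\one_{\{G_k\leq z-\varepsilon\}}\leq\one_{\{(G_k+S_k)/R_k\leq z\}}\leq\one_{\{G_k\leq z+\varepsilon\}} .
\]
Finitely many terms do not affect the limit of a logarithmic average. So all limit points of the averages of the middle term lie in $[\phi(z-\varepsilon),\phi(z+\varepsilon)]$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quadratic}]
Fix $u>0$, on which $C$ may depend, and put $Z_k=e^{-uG_k-u^2/2}$. Apply the lower bound of Lemma \ref{laplace} to $u\nu_k$ and the upper bound to $u(\nu_k+\nu_l)$. Since $0\leq\E(G_kG_l)\leq1$, we get for $k\leq l$
\[
\E Z_k\geq e^{-\frac23u^3m(\nu_k)}\geq1-Ck^{-\gamma},\qquad
\E(Z_kZ_l)\leq e^{u^2\E(G_kG_l)}\leq1+C(k/l)^\gamma .
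\]
Thus $\E\big((Z_k-1)(Z_l-1)\big)\leq C\big((k/l)^\gamma+k^{-\gamma}\big)$. With $A_n=\sum_{k\leq n}Z_k/k$ and $a_n=\sum_{k\leq n}1/k$, this gives
\[
\E(A_n-a_n)^2\leq C\sum_{l\leq n}\frac1l\sum_{k\leq l}\frac{(k/l)^\gamma+k^{-\gamma}}k\leq Ca_n .
\]
By Lemma \ref{monotone}, almost surely, the probability measures $\pi_n=a_n^{-1}\sum_{k\leq n}k^{-1}\delta_{G_k}$ satisfy
\begin{equation}\label{mgf}
\int e^{-ux}\,\pi_n(dx)\longrightarrow e^{u^2/2}\qquad\text{for every rational }u>0 .
\end{equation}

We finish with the continuity theorem for one-sided Laplace transforms (compare \cite{MRS}), whose proof is short. Fix an outcome satisfying (\ref{mgf}), and let $\pi$ be a vague limit of a subsequence of $\pi_n$. For $|x|\geq L$ we have $e^{-ux}\leq e^{-uL}(1+e^{-2ux})$, so the integrals in (\ref{mgf}) have uniformly small tails. Hence $\int e^{-ux}\pi(dx)=e^{u^2/2}$ for rational $u>0$. Both sides are holomorphic for $\operatorname{Re}u>0$ and continuous for $\operatorname{Re}u\geq0$. They therefore agree on the imaginary axis, and $\pi=\mathcal N(0,1)$. By Helly's selection theorem, $\pi_n\to\mathcal N(0,1)$ weakly. As $a_n\sim\log n$, this is the ASCLT.
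\end{proof}

\section{Application to LSE for fractional Ornstein-Uhlenbeck process}

From now on $X$ is the solution of (\ref{OU}), that is,
\[
X_s=B(g_s),\qquad g_s(a)=e^{-\theta(s-a)}\one_{[0,s]}(a).
\]

\subsection{Continuous case}

With $M_t$ and $\widehat\theta_t$ as in (\ref{LSE}), put
\[
\lambda=\theta^{-2H}H\Gamma(2H),\qquad
\sigma_t=\frac1\lambda\sqrt{\frac{\E M_t^2}{t}},\qquad
G_t=\frac{M_t}{\sqrt{\E M_t^2}},\qquad
R_t=\frac1{\lambda t}\int_0^tX_s^2\,ds .
\]
Then
\begin{equation}\label{error}
\frac{\sqrt t}{\sigma_t}\big(\theta-\widehat\theta_t\big)=\frac{G_t}{R_t}.
\end{equation}

\begin{theorem}\label{continuous}
Let $\theta>0$ and $H\in(1/2,3/4)$. Then $\big\{\frac{\sqrt n}{\sigma_n}(\theta-\widehat\theta_n)\big\}_{n\geq1}$ satisfies the ASCLT.
\end{theorem}

\begin{remark}
Formula (18) of \cite{CE} defines $\sigma_t$ with $\lambda$ in place of $1/\lambda$. This is a misprint, since the proof there also starts from (\ref{error}). With the printed constant, the limit law is $\mathcal N(0,\lambda^{-4})$.
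\end{remark}

\begin{proof}[Proof of Theorem \ref{continuous}]
\emph{The covariance.} By (\ref{wiener}),
\[
c(s,s')=\int_0^s\!\!\int_0^{s'}e^{-\theta(a+b)}\rho(s-s'-a+b)\,db\,da .
\]
The integrand is positive. So, as $h\uparrow\infty$, $c(s+h,s'+h)$ increases to $r(s-s')$, where
\[
r(x)=\frac1{2\theta}\int_\R e^{-\theta|y|}\rho(x-y)\,dy,\qquad r(0)=\lambda .
\]
As $\rho$ is the sum of an integrable and a bounded function, its convolution with $e^{-\theta|\cdot|/2}$ is bounded. Thus $r$ is bounded, and splitting the integral at $|y|=|x|/2$ gives $r(x)\leq C|x|^{2H-2}+Ce^{-\theta|x|/4}$. Therefore
\begin{equation}\label{decay}
0\leq c(s,s')\leq C(1+|s-s'|)^{2H-2},
\end{equation}
a known bound (see \cite{CKM} and \cite[Lemma 5.4]{HN}). Its right side is square integrable in $s'$ because $H<3/4$.

\smallskip
\emph{The denominator.} Let $A_n=\int_0^nX_s^2\,ds$ and $a_n=\E A_n$. Since $c(s,s)\uparrow\lambda$, the sequence $a_n$ has bounded increments and $a_n\sim\lambda n$. By (\ref{cov}) and (\ref{decay}), $\E(A_n-a_n)^2\leq Cn$. Lemma \ref{monotone} and the monotonicity of $t\mapsto\int_0^tX_s^2\,ds$ give
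\begin{equation}\label{denominator}
R_t\xrightarrow[t\to\infty]{a.s.}1 .
\end{equation}

\smallskip
\emph{The numerator.} Let $\mu_t(ds)=\theta\one_{[0,t]}(s)\,ds+\frac12\delta_t(ds)$. For $a,b\in[0,t]$,
\[
\int g_s(a)g_s(b)\,\mu_t(ds)=\theta\int_{a\vee b}^te^{-\theta(2s-a-b)}ds+\frac12e^{-\theta(2t-a-b)}=\frac12e^{-\theta|a-b|}.
\]
Off the diagonal, the right side is the symmetrization of $(a,b)\mapsto g_b(a)$. Applying $I_2$ and (\ref{I2}), we find
\begin{equation}\label{positive}
M_t=Q(\mu_t),
\end{equation}
which is a centered form of \cite[Lemma 3.1]{HN}. For $1\leq s\leq t$, (\ref{cov}) and (\ref{decay}) yield
\[
m(\mu_t)\leq Ct^{2H-1},\qquad
\E(M_sM_t)\leq2\Big(\theta s+\frac12\Big)\sup_{a\geq0}\int c(a,b)^2\,\mu_t(db)\leq Cs .
\]
For a lower bound, keep only the squares $[j,j+1]^2$ in (\ref{cov}). Since $c(a+j,b+j)\geq c(a,b)$,
\begin{equation}\label{lower}
\E M_t^2\geq2\theta^2\lfloor t\rfloor\iint_{[0,1]^2}c(a,b)^2\,da\,db\geq t/C .
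\end{equation}
So $G_t=Q(\nu_t)$ with $\nu_t=\mu_t/\sqrt{\E M_t^2}$, and
\[
\E G_t^2=1,\qquad m(\nu_t)\leq Ct^{-(3/2-2H)},\qquad\E(G_sG_t)\leq C(s/t)^{1/2}.
\]
As $0<3/2-2H<1/2$, Theorem \ref{quadratic} with $\gamma=\beta(3/2-2H)$ shows that
\begin{equation}\label{numerator}
\{G_{n^\beta}\}_{n\geq1}\ \text{ satisfies the ASCLT, for each }\beta>0 .
\end{equation}
Take $\beta=1$, and apply Theorem \ref{ratio} to (\ref{error}), using (\ref{denominator}).
\end{proof}

\subsection{Discrete case}

Let $\Delta_n=n^{-\alpha}$, $t_i=i\Delta_n$ and $T_n=n\Delta_n$, with $n\geq2$. Write $\xi_i=X_{t_i}-X_{t_{i-1}}$ and $\eta_i=B_{t_i}-B_{t_{i-1}}$, and put
\[
D_n=\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2,\qquad
P_n=\sum_{i=1}^nX_{t_{i-1}}\xi_i,\qquad
b_n=\sum_{i=1}^n\E(X_{t_{i-1}}\eta_i).
\]
The estimator defined in \cite{CE} is $\widetilde\theta_n=-P_n/D_n$. Decomposition (37) of that paper identifies $X_{t_{i-1}}\eta_i$ with the Skorohod integral $\int_{t_{i-1}}^{t_i}X_{t_{i-1}}dB_s$. That integral is in fact $X_{t_{i-1}}\eta_i-\E(X_{t_{i-1}}\eta_i)$, so the quantity analysed there is
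\[
\theta_n^\diamond=-\frac{P_n-b_n}{D_n}.
\]
Like the Skorohod integral in (\ref{LSE}), the correction $b_n$ depends on $\theta$.

\begin{theorem}\label{discrete}
Let $\theta>0$, $H\in(1/2,3/4)$ and $\frac1{2H+1}<\alpha<1$. Then:
\begin{enumerate}
\item[(i)] $\widetilde\theta_n\to0$ almost surely;
\item[(ii)] $\big\{\frac{\sqrt{T_n}}{\sigma_{T_n}}(\theta-\theta_n^\diamond)\big\}_{n\geq2}$ satisfies the ASCLT.
\end{enumerate}
\end{theorem}

By (i), Theorems 10 and 11 of \cite{CE} fail for $\widetilde\theta_n$ itself. Hu and Nualart \cite[end of Section 3]{HN} observed the same effect for the pathwise integral in continuous time.

\begin{proof}
Write $\Delta=\Delta_n$ and $T=T_n$, and let $O(x)$ denote a variable with $L^2$ norm at most $Cx$. Every error term $Y$ below is an $L^2$ limit of polynomials of degree at most two in $B$. Such variables satisfy $\|Y\|_p\leq C_p\|Y\|_2$ for all $2\leq p<\infty$ (hypercontractivity, \cite[Chapter 5]{Ja}). By the Borel-Cantelli lemma, an error term that is $O(n^{-\varepsilon})$ for some $\varepsilon>0$ thus tends to $0$ almost surely. Since $\alpha>1/(2H+1)$, this applies to terms that are $O(\varepsilon_n)$, where
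\[
\varepsilon_n=\sqrt T\Delta^H+\Delta^{2H-1/2}.
\]

By (\ref{decay}) and (\ref{OU}), we have $\|X_s\|_4\leq C$, $\|\xi_i-\eta_i\|_4\leq C\Delta$, and $\|X_s-X_{t_{i-1}}\|_4\leq C\Delta^H$ for $s\in[t_{i-1},t_i]$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{D}
D_n=\int_0^TX_s^2\,ds+O(T\Delta^H),\qquad\sum_i\xi_i^2=\sum_i\eta_i^2+O(T\Delta^H).
\end{equation}
Since $0\leq\E(\eta_i\eta_j)\leq C\Delta^{2H}(1+|i-j|)^{2H-2}$, the sum $\sum_i\eta_i^2$ has variance at most $Cn\Delta^{4H}=CT\Delta^{4H-1}$. Its mean is $T\Delta^{2H-1}$. Hence
\begin{equation}\label{P}
2P_n=X_T^2-\sum_i\xi_i^2=X_T^2-T\Delta^{2H-1}+O(\sqrt T\varepsilon_n).
\end{equation}
By (\ref{denominator}), (\ref{D}) and (\ref{P}), almost surely $D_n/T\to\lambda$ and $P_n/T\to0$. This proves (i).

For (ii), let $\overline M_n=(\theta-\theta_n^\diamond)D_n=\theta D_n+P_n-b_n$. By (\ref{OU}),
\[
\E\overline M_n=\theta\sum_i\int_{t_{i-1}}^{t_i}\E\big(X_{t_{i-1}}(X_{t_{i-1}}-X_s)\big)\,ds=O(T\Delta^H).
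\]
Subtracting expectations in (\ref{D}) and (\ref{P}) and using (\ref{positive}), we obtain $\overline M_n=M_T+O(\sqrt T\varepsilon_n)$. By (\ref{lower}), $S_n=(\overline M_n-M_T)/\sqrt{\E M_T^2}$ is $O(\varepsilon_n)$, so it tends to $0$ almost surely. Finally,
\[
\frac{\sqrt T}{\sigma_T}\big(\theta-\theta_n^\diamond\big)=\frac{G_T+S_n}{D_n/(\lambda T)},
\]
and (ii) follows from Theorem \ref{ratio} and (\ref{numerator}) with $\beta=1-\alpha$.
\end{proof}

\end{document}
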